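\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand\re{\mathbb{R}}
\newcommand\cc{\mathcal{C}}
\newcommand\ck{\mathcal{K}}
\newcommand\ki{\mathcal{K}_\infty}
\newcommand\ckf{\mathcal{K}_\infty^{\mathrm{FxT}}}
\newcommand\eps{\varepsilon}
\DeclarePairedDelimiter\sg{\lfloor}{\rceil}

\begin{document}
\title{A Necessary and Sufficient Small-Gain Condition for Robust Fixed-Time Stabilization of Triangular Networks by Continuous Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when continuous feedback can enforce a fixed-time small-gain condition in a finite network of chains of power integrators. The uncertainty is lower triangular within each chain and couples different chains through their outputs. It may contain unmeasured subsystems with fixed-time input-to-state stability (FxT ISS) Lyapunov functions, and only its $\ki$ gains are known. We give an explicit condition on these gains near the origin, which places no restriction on their growth. If the condition holds, one decentralized, continuous, static feedback renders the closed loop FxT ISS for every uncertainty with these gains. The settling time is at most the sum of the settling-time bounds of the unmeasured subsystems plus an arbitrarily small prescribed amount. If the condition fails, then for some uncertainty with these gains no continuous controller, even a centralized dynamic one, achieves local asymptotic stability. For ordinary integrators with output-driven uncertainty, the same condition is necessary and sufficient under decentralized output feedback.
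\end{abstract}

\section{Introduction}
Fixed-time stability \cite{pol} requires convergence within a time that is bounded independently of the initial state. Its robust version, fixed-time input-to-state stability (FxT ISS) \cite{lopez}, makes it possible to study interconnections one subsystem at a time. Tang, Krstic and Poveda \cite{tkp} proved that a loop of two subsystems with FxT ISS Lyapunov functions is fixed-time stable under a small-gain condition, provided that the gains are bounded by sums of powers or their inverses. External inputs were added in \cite{tkp2}, and discrete-time systems were treated in \cite{rp}. These theorems start from gains that satisfy the small-gain condition. A designer also needs to know when feedback can make the condition hold.

For asymptotic stability, this is the purpose of \emph{gain assignment}, which was developed together with the nonlinear small-gain theorem \cite{jtp,pj}. It is a standard way to control triangular systems and networks with unmeasured dynamics \cite{jm,ljh}; see also the survey \cite{survey}. Finite-time designs with dynamic uncertainty appear in \cite{hj,hjf}. For static uncertainty, adding a power integrator gives asymptotic \cite{ql}, finite-time \cite{hly} and fixed-time \cite{cs} stabilizers, and homogeneity in the bi-limit gives fixed-time output feedback under power-type bounds \cite{apa}. These works give sufficient conditions. To our knowledge, the exact set of gains that continuous feedback can tolerate has not been identified, even for asymptotic stabilization.

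The main contribution of this paper is to identify this set for networks of power-integrator chains with triangular uncertainty and output couplings (Theorem \ref{thm_main}). The answer is a cyclic small-gain condition at the origin, with exponents determined by the chains. The same condition governs local asymptotic stabilization by a centralized controller that knows and measures the uncertain dynamics, and global fixed-time stabilization by a decentralized controller that knows only their gains. Sufficiency rests on a fixed-time gain-assignment theorem (Theorem \ref{thm_ga}) that allows arbitrary growth at infinity and reaches the critical rate at the origin. Necessity is proved by constructing disturbances that no small control can overcome.

We illustrate the condition on double integrators. We then show that, for ordinary integrators with output-driven uncertainty, each controller only needs to measure its own output (Theorem \ref{thm_of}).

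Section \ref{sec_pre} fixes the terminology, Section \ref{sec_main} contains the main results, Section \ref{sec_of} treats output feedback, and Section \ref{sec_con} concludes. Four technical lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec_pre}
\subsection{Notation}
The classes $\ck$ and $\ki$ have their usual meaning. We write $\sg{y}^p=|y|^p\operatorname{sgn}(y)$ and $y_+=\max\{y,0\}$, and $|d|_\infty$ is the essential supremum of $|d(\cdot)|$. An empty maximum is zero. The symbols $O$ and $o$ always refer to an argument tending to $0^+$. As in \cite{tkp}, $\Psi\in\ckf$ means that $\Psi(s)=c_1s^{q_1}+c_2s^{q_2}$ with $c_1,c_2>0$ and $0<q_1<1<q_2$. We set
\[
T(\Psi)=\int_0^\infty\frac{ds}{\Psi(s)}\le\frac{1}{c_1(1-q_1)}+\frac{1}{c_2(q_2-1)}.
\]
In particular, for $\omega\in(0,1)$ and $T>0$,
\begin{equation}\label{psi}
\Psi(s)=\frac{\pi}{2\omega T}\left(s^{1-\omega}+s^{1+\omega}\right)\quad\text{satisfies}\quad T(\Psi)=T.
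\end{equation}
The next lemma provides control amplitudes that vanish as slowly as needed.

\begin{lemma}\label{lem_slow}
Let $\omega>0$ and $0\le g(s)=o(1)$. There is $\epsilon\in\ck$, of class $\cc^1$ on $(0,\infty)$, such that $\epsilon\le1$, $0\le s\epsilon'(s)/\epsilon(s)\le\omega$, and $g=o(\epsilon)$.
\end{lemma}
\begin{proof}
Choose $s_l\downarrow0$ with $g\le4^{-l}$ on $(0,s_l]$, and let $\epsilon(s)=\sum_{l\ge1}2^{-l}s^\omega/(s^\omega+s_l^\omega)$. Every term satisfies the derivative bound, and $\epsilon\ge2^{-l-2}$ on $[s_{l+1},s_l]$.
\end{proof}

\subsection{Fixed-time input-to-state stability}
Our uncertain closed loops have the form
\begin{equation}\label{incl}
\dot X\in F(X,d),
\end{equation}
where $F$ is upper semicontinuous with nonempty compact values and $d$ is measurable and essentially bounded. They always have local solutions, so bounded maximal solutions exist for all $t\ge0$. Every stability property below is required of all solutions.

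\begin{definition}
System \eqref{incl} is \emph{FxT ISS with settling time at most $T$} if its solutions satisfy
\[
|X(t)|\le\beta(|X(0)|,t)+\varrho(|d|_\infty).
\]
Here $\varrho,\beta(\cdot,0)\in\ck$, the function $\beta$ is continuous and nonincreasing in $t$, and $\beta(r,t)=0$ for $t\ge T_0(r)$, where $T_0\le T$ is continuous and $T_0(0)=0$.
\end{definition}

\begin{definition}
A \emph{max-function} is a positive definite, radially unbounded function $V$ that is the maximum of finitely many continuous nonnegative branches, each of class $\cc^1$ where it is positive. At a point with $V>0$, the notation $\dot V\le h$ means that every branch attaining the maximum has derivative at most $h$ along the velocities under consideration.
\end{definition}

Our gains need not belong to the classes allowed in \cite{tkp,tkp2}. We therefore use the following variant of the max-form argument of \cite{jmw,tkp}.

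\begin{lemma}\label{lem_sg}
Let $X=(X_1,\dots,X_L)$, let $V_l$ be a max-function of $X_l$, and let $\tau_l,\varrho\in\ki$ and $\Psi_l\in\ckf$. Put $v=\max_l\tau_l^{-1}(V_l)$. Suppose that, for all velocities in $F(X,d)$,
\[
V_l=\tau_l(v),\quad v>\varrho(|d|)\quad\Longrightarrow\quad\dot V_l\le-\Psi_l(V_l).
\]
Then \eqref{incl} is FxT ISS with settling time at most $\sum_lT(\Psi_l)$.
\end{lemma}
\begin{proof}
Let $\Theta(s)=\sum_l\int_0^{\tau_l(s)}dr/\Psi_l(r)$, $v_l=\tau_l^{-1}(V_l)$ and $c=\varrho(|d|_\infty)$. Consider a solution at a time when $v_l=v>c$. By upper semicontinuity of $F$, the upper right Dini derivative satisfies $D^+V_l\le-\Psi_l(V_l)$. Hence the $l$th term of $\Theta(v_l)$ has Dini derivative at most $-1$. The other terms have nonpositive Dini derivative, because $v_l$ is smaller at slightly later times. Maximizing over these $l$ gives $D^+\Theta(v)\le-1$ whenever $v>c$. Thus
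\[
\Theta(v(t))\le\max\{\Theta(v(0))-t,\ \Theta(c)\}.
\]
The claim follows, since $v$ is continuous, positive definite and radially unbounded, and $\Theta\in\ck$ is bounded by $\sum_lT(\Psi_l)$.
\end{proof}

\section{Main Results}\label{sec_main}
\subsection{The stabilizability condition}
We consider $N$ controlled chains and $K\ge0$ unmeasured blocks:
\begin{subequations}\label{net}
\begin{align}
\dot x_{a,i}&=\sg{x_{a,i+1}}^{p_{a,i}}+w_{a,i},&&1\le i\le n_a,\quad1\le a\le N,\\
\dot z_k&=f_k(z_k,x,d),&&1\le k\le K.
\end{align}
\end{subequations}
The $x_{a,i}$ are scalars, $x_{a,n_a+1}=u_a$ is the control, $p_{a,i}>0$, and $p_{a,n_a}=1$. We call $x_{a,1}$ the \emph{output} of chain $a$. The letters $\mu,\nu$ stand for pairs such as $(a,i)$. The designer is given gains $\phi_{\mu\nu}\in\ki\cup\{0\}$ from $x_\nu$ to $w_\mu$, with the following structure.

\begin{assumption}\label{ass}
The gain $\phi_{(a,i),(b,j)}$ is zero unless $j=1$, or $a=b$ and $j\le i$.
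\end{assumption}

\begin{definition}\label{def_unc}
An \emph{admissible uncertainty} consists of finitely many continuous $f_k$ with $f_k(0,0,0)=0$, positive definite and radially unbounded $\cc^1$ functions $U_k(z_k)$, rates $\Psi_k\in\ckf$, and gains $\chi\in\ki$ and $\gamma_{k\nu},\psi_{\mu k}\in\ki\cup\{0\}$, such that $\psi_{\mu k}\circ\gamma_{k\nu}\le\phi_{\mu\nu}$ for all $\mu,k,\nu$ and
\begin{equation}\label{block}
U_k\ge\max\Big\{\max_\nu\gamma_{k\nu}(|x_\nu|),\ \chi(|d|)\Big\}\quad\Longrightarrow\quad\nabla U_k^\top f_k\le-\Psi_k(U_k).
\end{equation}
In a solution of \eqref{net}, $w$ may be any measurable signal with
\begin{equation}\label{wbd}
|w_\mu|\le\max\Big\{\max_\nu\phi_{\mu\nu}(|x_\nu|),\ \max_k\psi_{\mu k}(U_k),\ \chi(|d|)\Big\}.
\end{equation}
\end{definition}

Thus every block has a FxT ISS Lyapunov function, and $\phi_{\mu\nu}$ bounds both the direct effect of $x_\nu$ on $w_\mu$ and its effect through each block. Define the weights
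\begin{equation}\label{weights}
r_{a,n_a+1}=0,\qquad r_{a,i}=1+p_{a,i}\,r_{a,i+1}.
\end{equation}
For ordinary integrators, $r_{a,i}=n_a+1-i$. For $a\ne b$, let
\[
\Gamma_{ab}(s)=\max_{i<n_a}\ \phi_{(a,i),(b,1)}(s)^{\,r_{a,1}/(r_{a,i}-1)}.
\]
Our condition has two parts.
\begin{itemize}
\item[(C1)] For every $a$ and all $j\le i<n_a$, $\ \phi_{(a,i),(a,j)}(s)=o\big(s^{(r_{a,i}-1)/r_{a,j}}\big)$.
\item[(C2)] For all distinct $a_1,\dots,a_l$ with $l\ge2$, and for every $C>0$,
\[
(C\Gamma_{a_1a_2})\circ(C\Gamma_{a_2a_3})\circ\dots\circ(C\Gamma_{a_la_1})(s)<s\quad\text{for all sufficiently small }s>0.
\]
\end{itemize}
By a \emph{continuous controller} we mean a finite-dimensional system $\dot\eta=g(\eta,x,z)$, $u=\kappa(\eta,x,z)$, where $g$ and $\kappa$ are continuous and vanish at the origin. The state $\eta$ may be absent.

\begin{thm}\label{thm_main}
Under Assumption \ref{ass}, the following statements are equivalent.
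\begin{enumerate}
\item[(a)] Conditions (C1) and (C2) hold.
\item[(b)] For every $T>0$ there are continuous feedbacks $u_a=\kappa_a(x_{a,1},\dots,x_{a,n_a})$, with $\kappa_a(0)=0$, such that for every admissible uncertainty the closed loop is FxT ISS with settling time at most $T+\sum_kT(\Psi_k)$.
\item[(c)] For every admissible uncertainty there is a continuous controller that makes the origin of the closed loop with $d=0$ locally asymptotically stable.
\end{enumerate}
Moreover, (C1) is necessary even if (c) is required only for $K=0$.
\end{thm}

\begin{remark}
The condition does not involve the gains into the last equation of a chain, or the values of any gain away from the origin. It is unchanged when the gains are multiplied by positive constants. The feedback in (b) does not depend on the number, dimensions or rates of the blocks. For $K=1$ the time bound is optimal up to $T$: a block that ignores $x$ and satisfies $\dot U_1=-\Psi_1(U_1)$ takes a time arbitrarily close to $T(\Psi_1)$ from large initial states, whatever the controller does.
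\end{remark}

\subsection{Fixed-time gain assignment}
We drop the index $a$ and consider one chain,
\begin{equation}\label{chain}
\dot x_i=\sg{x_{i+1}}^{p_i}+w_i,\quad1\le i\le n,\qquad x_{n+1}=u,\quad p_n=1.
\end{equation}
Besides the weights $r_i$, we use $m_{n+1}=1$ and $m_i=p_im_{i+1}$.

\begin{thm}\label{thm_ga}
Let $T>0$, and let $\phi_{ij}\in\ki\cup\{0\}$, $j\le i\le n$, satisfy
\begin{equation}\label{little}
\phi_{ij}(s)=o\big(s^{(r_i-1)/r_j}\big),
\end{equation}
which is automatic for $i=n$. Then there exist a continuous feedback $u=\kappa(x)$ with $\kappa(0)=0$, a max-function $V$, a rate $\Psi\in\ckf$ with $T(\Psi)=T$, and $\alpha_j,\delta_i\in\ki$ such that
\begin{equation}\label{ga1}
|x_j|\le\alpha_j(V(x)),\qquad\phi_{ij}\circ\alpha_j\le\delta_i\qquad(j\le i\le n),
\end{equation}
and, for $x\neq0$,
\begin{equation}\label{ga2}
|w_i|\le\delta_i(V(x))\ \text{ for all }i\quad\Longrightarrow\quad\dot V\le-\Psi(V).
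\end{equation}
\end{thm}

In other words, the closed-loop gain $\alpha_j\circ\delta_i^{-1}$ from $w_i$ to $x_j$ is at most $\phi_{ij}^{-1}$ whenever $\phi_{ij}\ne0$.

\begin{proof}
\emph{Step 1: scales.} Fix $\omega>0$ with $\omega(r_i+m_i)\le1/2$ for all $i$, and take $\Psi$ from \eqref{psi}. By \eqref{little}, the function
\[
g(s)=\max_{j\le i\le n}\ \sup_{0<y\le s^{\omega/2}}\Big(\phi_{ij}(y)\,y^{-(r_i-1)/r_j}\Big)^{1/m_i}
\]
is $o(1)$. Let $\epsilon$ be given by Lemma \ref{lem_slow}, and put $\rho_i(s)=\epsilon(s)^{m_i}s^{\omega r_i}$ for $i\le n+1$. Then
\begin{equation}\label{scale}
\rho_{n+1}=\epsilon,\qquad\rho_{i+1}^{p_i}=s^{-\omega}\rho_i,\qquad\omega\le s\rho_i'/\rho_i\le\tfrac12\qquad(i\le n).
\end{equation}
So Lemma \ref{lem_gap} applies to $\rho_1,\dots,\rho_n$. Let $\lambda_i$, $B_i$ and $S_i$ be the functions that it associates with $\rho_i$.

\emph{Step 2: the Lyapunov function.} We will choose odd $\cc^1$ functions $k_1,\dots,k_{n-1}$ that are of class $\ki$ on $[0,\infty)$ and linear near zero. Define
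\[
\xi_1^*=0,\qquad e_i=\lambda_i(x_i)-\xi_i^*,\qquad\xi_{i+1}^*=-k_i(e_i),\qquad V(x)=\max_{i\le n}S_i(x_i,\xi_i^*).
\]
The functions $e_i$ and $\xi_i^*$ are $\cc^1$ in $x$. We also define functions of $s>0$, starting from $E_1=6s/\omega$ and $H_1=0$:
\begin{align*}
\alpha_i&=\rho_i(2E_i),&\delta_i&=\max\Big\{s,\ \max_{j\le i}\phi_{ij}(\alpha_j)\Big\},\\
Q_i&=\delta_i+\frac4s\big(\alpha_iH_i+\rho_i\Psi\big),&E_{i+1}&=E_1+k_i(E_i),
\end{align*}
\[
H_{i+1}=\Big(\max_{[0,E_i]}k_i'\Big)\Big(H_i+\frac{2E_i}{\omega\alpha_i}\big(\alpha_{i+1}^{p_i}+\delta_i\big)\Big).
\]
The functions $E_i,\alpha_i,\delta_i,H_i,Q_i$ are continuous and depend only on $k_1,\dots,k_{i-1}$.

Suppose that $V(x)\le s$. Item 3 of Lemma \ref{lem_gap} and induction on $i$ give
\begin{equation}\label{box}
|\xi_i^*|\le E_i(s),\qquad|e_i|\le E_i(s),\qquad|x_i|\le\alpha_i(s).
\end{equation}
Hence $V$ is a max-function and \eqref{ga1} holds. Suppose also that $|w_l|\le\delta_l(s)$ for all $l$. Since $\dot\xi_{i+1}^*=-k_i'(e_i)\big(\lambda_i'(x_i)\dot x_i-\dot\xi_i^*\big)$, item 2 of Lemma \ref{lem_gap} and induction give
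\begin{equation}\label{hbd}
|\dot\xi_i^*|\le H_i(s).
\end{equation}

\emph{Step 3: the feedback.} We choose the $k_i$ successively so that
\begin{equation}\label{kchoice}
k_i(s/2)\ge2\max\Big\{E_1(s),\ \lambda_{i+1}\big(Q_i(s)^{1/p_i}\big)\Big\}\qquad\text{for all }s>0.
\end{equation}
We must check that this is compatible with linearity near zero. Suppose that $k_1,\dots,k_{i-1}$ have been chosen, and let $j\le l\le i$. Then $E_j$ is linear near zero, so $\alpha_j$ lies between two constant multiples of $\rho_j$ there. In particular $\alpha_j=O(s^{\omega r_j})$, and $\alpha_j\le s^{\omega/2}$ for small $s$ because $r_j\ge1$. For small $s$ it follows that
\[
\phi_{lj}(\alpha_j)\le g^{m_l}\alpha_j^{(r_l-1)/r_j}=O\big(\epsilon^{m_l}s^{\omega(r_l-1)}\big)=O(s^{-\omega}\rho_l).
\]
Since $s=O(\rho_l)$, we get $\delta_l=O(s^{-\omega}\rho_l)$. By \eqref{scale}, also $\alpha_{l+1}^{p_l}=O(s^{-\omega}\rho_l)$ for $l<i$. The recursion then gives $H_i=O(s^{1-\omega})$, and so
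\begin{equation}\label{qbd}
Q_i=O(s^{-\omega}\rho_i)=O(\rho_{i+1}^{p_i}).
\end{equation}
For $i<n$ and $C\ge1$, the lower bound in \eqref{scale} gives $\lambda_{i+1}(C\rho_{i+1}(s))\le C^{1/\omega}s$. The right side of \eqref{kchoice} is therefore continuous and $O(s)$, so a suitable $k_i$ exists. Finally, let
\[
\kappa(x)=-2\,Q_n(V(x))\,\frac{e_n}{V(x)}\quad(x\ne0),\qquad\kappa(0)=0.
\]
Near the origin, $e_n/V$ is bounded by \eqref{box}, and $Q_n=O(\epsilon)$ by \eqref{qbd}. Hence $\kappa$ is continuous.

\emph{Step 4: decrease.} Suppose that $S_i=V=s>0$ and $|w_l|\le\delta_l(s)$ for all $l$. By Lemma \ref{lem_gap}, $|e_i|\ge s/2$. We claim that
\begin{equation}\label{push}
-\operatorname{sgn}(e_i)\sg{x_{i+1}}^{p_i}\ge Q_i(s).
\end{equation}
For $i=n$ this follows from the definition of $\kappa$. For $i<n$, \eqref{kchoice} gives $|\xi_{i+1}^*|\ge2E_1(s)$. Since $S_{i+1}\le s$, item 3 of Lemma \ref{lem_gap} yields $|e_{i+1}|\le|\xi_{i+1}^*|/2$. Thus $\lambda_{i+1}(x_{i+1})$ has the sign of $\xi_{i+1}^*$, which is opposite to that of $e_i$. Its modulus is at least $|\xi_{i+1}^*|/2\ge\lambda_{i+1}(Q_i^{1/p_i})$. This proves \eqref{push}.

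Combining \eqref{box}, \eqref{hbd} and \eqref{push}, we obtain
\[
\dot B_i=e_i\big(\sg{x_{i+1}}^{p_i}+w_i\big)+\big(\rho_i(\xi_i^*)-x_i\big)\dot\xi_i^*\le-\frac s2(Q_i-\delta_i)+2\alpha_iH_i=-2\rho_i(s)\Psi(s).
\]
By item 1 of Lemma \ref{lem_gap}, $\dot S_i\le-\Psi(s)$, which is \eqref{ga2}.
\end{proof}

The functions $B_i$ are desingularizing integrals of the kind introduced in \cite{pac} and used in \cite{ql,apa}. Treating the backstepping errors one at a time in a max-form function follows the cyclic small-gain designs of \cite{ljh}. For ordinary integrators, \eqref{weights} gives the weights of discontinuous higher-order sliding-mode control \cite{levant}. The slowly vanishing factor $\epsilon$ lets us use these weights with a continuous feedback.

\subsection{Proof of Theorem \ref{thm_main}}
The implication (b)$\Rightarrow$(c) is immediate.

\begin{proof}[Proof of (a)$\Rightarrow$(b)]
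By Lemma \ref{lem_path}, there are $\sigma_a\in\ki$ with $\Gamma_{ab}\circ\sigma_b=o(\sigma_a)$ for $a\ne b$. For chain $a$, define
\begin{equation}\label{local}
\phi^a_{i1}=\max_b\ \phi_{(a,i),(b,1)}\circ\sigma_b\circ\sigma_a^{-1},\qquad\phi^a_{ij}=\phi_{(a,i),(a,j)}\quad(2\le j\le i).
\end{equation}
These gains satisfy \eqref{little}, by (C1) and the choice of the $\sigma_a$. Apply Theorem \ref{thm_ga} with time $T/N$ to obtain $\kappa_a$, $V_a$, $\alpha_{a,j}$ and $\delta_{a,i}$. Put
\[
\tau_a=\alpha_{a,1}^{-1}\circ\sigma_a,\qquad A_{a,j}=\alpha_{a,j}\circ\tau_a,\qquad W_{a,i}=\delta_{a,i}\circ\tau_a.
\]
Since $A_{a,1}=\sigma_a$, Assumption \ref{ass}, \eqref{ga1} and \eqref{local} give
\begin{equation}\label{loop}
\phi_{\mu\nu}\circ A_\nu\le W_\mu\qquad\text{for all }\mu,\nu.
\end{equation}

Now fix an admissible uncertainty. For each $k$ there is $Z_k\in\ki$ such that
\begin{equation}\label{zk}
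\gamma_{k\nu}\circ A_\nu\le Z_k,\qquad\psi_{\mu k}\circ Z_k\le W_\mu\qquad\text{for all }\mu,\nu.
\end{equation}
Indeed, by \eqref{loop} and Definition \ref{def_unc}, we can take the minimum of $\psi_{\mu k}^{-1}\circ W_\mu$ over all $\mu$ with $\psi_{\mu k}\ne0$. If there is no such $\mu$, any sufficiently large $Z_k$ works. Let
\[
v=\max_{a,k}\{\tau_a^{-1}(V_a),\ Z_k^{-1}(U_k)\},\qquad\varrho=\max_{\mu,k}\{W_\mu^{-1},\ Z_k^{-1}\}\circ\chi,
\]
and suppose that $v>\varrho(|d|)$. Then $|x_\nu|\le A_\nu(v)$, so \eqref{wbd}, \eqref{loop} and \eqref{zk} give $|w_\mu|\le W_\mu(v)$. If $V_a=\tau_a(v)$, the premise of \eqref{ga2} holds for chain $a$. If $U_k=Z_k(v)$, the premise of \eqref{block} holds for block $k$. Lemma \ref{lem_sg} now gives (b).
\end{proof}

\begin{proof}[Proof of (c)$\Rightarrow$(a)]
We use the controller only through the following consequence of (c): for each $\eps>0$, all solutions starting close enough to the origin remain bounded, satisfy $|u|\le\eps$, and converge to zero.

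Given $\eps,\theta>0$, the chain \eqref{chain} keeps its form if we measure
\begin{equation}\label{units}
t\text{ in units of }\theta,\qquad x_l\text{ in units of }\eps^{m_l}\theta^{r_l},\qquad w_l\text{ in units of }\eps^{m_l}\theta^{r_l-1}.
\end{equation}
The bound $|u|\le\eps$ becomes $|u|\le1$. For $j\le i<n$, the units of $w_i$ and $x_j$ are related by
\begin{equation}\label{ratio}
\big(\eps^{m_i}\theta^{r_i-1}\big)^{r_j/(r_i-1)}=\eps^{\ell_{ij}}\,\eps^{m_j}\theta^{r_j},\qquad\ell_{ij}=\frac{m_ir_j}{r_i-1}-m_j>0.
\end{equation}
The exponent is positive because \eqref{weights} gives $r_j\ge(m_j/m_i)r_i$.

\emph{Case 1: (C1) fails.} For some chain, some $j\le i<n$ and some $C>0$, there are arbitrarily small $y>0$ with $\phi_{ij}(y)^{r_j/(r_i-1)}\ge y/C$. Take $K=0$, and set all disturbances other than $w_i$ to zero. Use the units \eqref{units} with $\eps^{m_j}\theta^{r_j}=y$. By \eqref{ratio}, the values $w_i=\pm D$ are allowed whenever $|x_j|\ge1$, where
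\[
D=(C\eps^{\ell_{ij}})^{-(r_i-1)/r_j}.
\]
Let $M$ and $c$ be as in Lemma \ref{lem_chain}, and let $h=1/\max_l(M+1)^{p_l}$. We claim that if $D$ exceeds a constant depending only on the chain, then a solution with $|x_j(t)|\ge2$ can be continued so that $|x_j|\ge2$ again at some time at least $t+\min\{c,h\}$.

First continue with $w_i=0$ on $[t,t+2]$. By item 1 of Lemma \ref{lem_chain}, either this continuation proves the claim, or $|x_l(t)|\le M$ for all $l>j$. In the latter case we continue differently. Say $x_j(t)\ge2$, the other sign being symmetric, and apply $w_i=D$. Downward induction on $l$ gives
\[
x_l(t+\tau)\ge x_l(t)-\tau/h\qquad(j\le l\le n,\ 0\le\tau\le h).
\]
So $x_j$ cannot reach $1$ before time $t+h$, and the disturbance remains allowed. Moreover, $x_i(t+\tau)\ge D\tau-M-1$. As $D\to\infty$, $x_i$ therefore tends to $+\infty$ uniformly on the last half of $[t,t+h]$. By integration, so does $x_{i-1}$ on the last quarter, and so on down to $x_j$. This proves the claim.

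Choose $\eps$ so that $D$ is large enough, and then choose $y$ small. Start with $x_j=2$ in the new units and all other states zero. Repeated use of the claim gives a solution that does not converge, a contradiction. This also proves the last assertion of the theorem.

\emph{Case 2: (C2) fails.} There are a cycle, a constant $C$, and arbitrarily small positive levels $y_a$, indexed by the cycle, such that
\begin{equation}\label{levels}
y_a\le C\,\Gamma_{ab}(y_b)\qquad\text{whenever }b\text{ follows }a.
\end{equation}
These levels are the initial and intermediate values of the composition in (C2). Every chain on the cycle has $n_a\ge2$, and so $r_{a,1}>1$. Choose $0<q_a<1-1/r_{a,1}<q_a'<1$, and attach the scalar block
\begin{equation}\label{hold}
\dot z_a=(|x_{a,1}|-z_a)_+^{q_a}-\sg{z_a}^{q_a'}-z_a^3.
\end{equation}
With $U_a=z_a^2$, the inequality $U_a\ge x_{a,1}^2$ implies $\dot U_a\le-2U_a^{(1+q_a')/2}-2U_a^2$. Hence these blocks form an admissible uncertainty, with $\gamma_{a,(a,1)}(s)=s^2$, all other $\gamma_{a\nu}$ zero, and $\psi_{\mu a}(s)=\phi_{\mu,(a,1)}(\sqrt s)$. This uncertainty does not depend on the levels. Suppose that a continuous controller stabilizes it.

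For each $a$ on the cycle, let $i<n_a$ attain the maximum that defines $\Gamma_{ab}(y_b)$. Let $c$ be valid in Lemma \ref{lem_chain} for all chains, and define $\theta_a$ and $D_a$ by
\[
c\,\eps^{m_{a,1}}\theta_a^{r_{a,1}}=3y_a,\qquad D_a=\eps^{m_{a,i}}\theta_a^{r_{a,i}-1}.
\]
Fix $\eps$ so that $3\eps^{\ell_{i1}}/c\le1/C$ for all chains and all $i<n_a$. Then \eqref{ratio} and \eqref{levels} give $D_a\le\phi_{(a,i),(b,1)}(y_b)$.

Let $w_{a,i}$ be the square wave of period $2\theta_a$ that equals $D_a$ on the first half of each period and $-D_a$ on the second. Set all other disturbances to zero. Start from $z_a=2y_a$, with all other states zero. The disturbances satisfy \eqref{wbd} up to the first time $t^*$ at which some $z_a$ equals $y_a$.

Suppose that $t^*<\infty$. By item 2 of Lemma \ref{lem_chain}, every period of chain $a$ completed by time $t^*$ contains an interval of length $c\theta_a$ on which $|x_{a,1}|\ge3y_a$. For small levels, \eqref{hold} has two consequences:
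\begin{itemize}
\item On such an interval, $\dot z_a\ge y_a^{q_a}/2$ while $z_a\le2y_a$, so a rise to $2y_a$ takes time at most $2y_a^{1-q_a}$.
\item A fall from $2y_a$ to $y_a$ takes time at least $y_a^{1-q_a'}/4$.
\end{itemize}
Now $\theta_a$ is a fixed multiple of $y_a^{1/r_{a,1}}$, and $1-q_a'<1/r_{a,1}<1-q_a$. For small levels, the rise time is therefore less than $c\theta_a$, and the fall time is more than $4\theta_a$. Thus, for every $a$, we have $z_a\ge2y_a$ at some time in $[(t^*-4\theta_a)_+,t^*]$, and consequently $z_a(t^*)>y_a$. This contradicts the definition of $t^*$. Hence $z_a>y_a$ for all time, along solutions that start arbitrarily close to the origin. This contradicts (c).
\end{proof}

\subsection{Second-order example}
Consider one chain,
\[
\dot x_1=\sg{x_2}^p+w_1,\qquad\dot x_2=u+w_2,
\]
with gain $\phi$ from $x_1$ to $w_1$ and arbitrary gains into $w_2$. Here $r_1=1+p$, so the condition is
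\[
\phi(s)=o\big(s^{p/(1+p)}\big).
\]
For $p=1$, fixed-time stabilization is possible when $\phi$ behaves like $\sqrt s/\log\log(1/s)$ near zero and like $\exp(\exp s)$ at infinity. In contrast, no continuous controller achieves local asymptotic stability against $|w_1|\le c\sqrt{|x_1|}$, however small $c>0$ is.

Next, consider two double integrators. Suppose that each output enters the first equation of the other chain, with gains $s^{q_1}e^s$ and $s^{q_2}e^s$, where $q_1,q_2>0$, and that all other gains are zero. Near the origin, the compositions in (C2) behave like $s^{4q_1q_2}$ times a constant that grows without bound with $C$. The condition is therefore
\[
q_1q_2>\tfrac14.
\]
One exponent may lie far below the single-chain threshold $1/2$, provided that the other compensates.

\section{Fixed-Time Output Feedback without Growth Restrictions}\label{sec_of}
We now let controller $a$ measure only $x_{a,1}$. We work with a network version of the output-feedback form studied in \cite{pj}.

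\begin{assumption}\label{ass_of}
All $p_{a,i}$ equal $1$, and $\phi_{(a,i),(b,j)}=0$ for $j\ge2$.
\end{assumption}

For each chain, omitting the index $a$, we use
\begin{equation}\label{obs}
\dot{\hat x}_i=\hat x_{i+1}+L_i(x_1-\hat x_1),\quad1\le i\le n,\qquad\hat x_{n+1}=u=\kappa(x_1,\hat x_2,\dots,\hat x_n).
\end{equation}
The error $\tilde x=x-\hat x$ satisfies
\begin{equation}\label{err}
\dot{\tilde x}_i=\tilde x_{i+1}-L_i(\tilde x_1)+w_i,\qquad\tilde x_{n+1}=0.
\end{equation}

\begin{thm}\label{thm_of}
Under Assumption \ref{ass_of}, statements (a)--(c) of Theorem \ref{thm_main} are equivalent to:
\begin{enumerate}
\item[(d)] For every $T>0$ there are controllers \eqref{obs}, one per chain, with $L_i$ and $\kappa$ continuous and zero at the origin, such that for every admissible uncertainty the closed loop is FxT ISS with settling time at most $T+\sum_kT(\Psi_k)$.
\end{enumerate}
\end{thm}
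\begin{proof}
Clearly (d) implies (c). Assume (a), and take $\sigma_a$ and $\phi^a_{i1}$ from \eqref{local}. For each chain, apply Lemma \ref{lem_obs} with time $T/(2N)$ to the gains
\[
\phi_{a,i}(y)=\max\{y,\phi^a_{i1}(y)\}=o\big(y^{(n_a-i)/n_a}\big).
\]
This gives $L_{a,i}$, $\tilde V_a$, $\vartheta_a$ and $\phi^+_{a,i}$.

The measured variables $(x_{a,1},\hat x_{a,2},\dots,\hat x_{a,n_a})$ form a chain \eqref{chain}. Its disturbance is $\tilde x_{a,2}+w_{a,1}$ in the first equation and $L_{a,i}(\tilde x_{a,1})$ in equation $i\ge2$. Apply Theorem \ref{thm_ga} to this chain with time $T/(2N)$, with gains $2\phi^+_{a,i}$ from the first state, and with all other gains zero. This gives $\kappa_a$, $V_a$, $\alpha_{a,1}$ and $\delta_{a,i}$.

Put $\tau_a=\alpha_{a,1}^{-1}\circ\sigma_a$, $\tilde\tau_a=\vartheta_a\circ\sigma_a$ and $W_{a,i}=\phi_{a,i}\circ\sigma_a$. The measured variables and the errors together are linear coordinates for $(x,\hat x)$. Hence there are $A_\nu\in\ki$, with $A_{a,1}=\sigma_a$, such that $|x_\nu|\le A_\nu(s)$ whenever $V_a\le\tau_a(s)$ and $\tilde V_a\le\tilde\tau_a(s)$ for all $a$. By Assumption \ref{ass_of}, \eqref{loop} holds. Given an admissible uncertainty, choose $Z_k$ and $\varrho$ as in the proof of Theorem \ref{thm_main}, and let
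\[
v=\max_{a,k}\{\tau_a^{-1}(V_a),\ \tilde\tau_a^{-1}(\tilde V_a),\ Z_k^{-1}(U_k)\}.
\]
Suppose that $v>\varrho(|d|)$. As before, $|w_\mu|\le W_\mu(v)$, and \eqref{block} applies if $U_k=Z_k(v)$. If $\tilde V_a=\tilde\tau_a(v)$, item 2 of Lemma \ref{lem_obs} applies with $y=\sigma_a(v)$. If $V_a=\tau_a(v)$, item 1 bounds the $i$th disturbance of the measured chain by
\[
2\phi^+_{a,i}(\sigma_a(v))=2\phi^+_{a,i}(\alpha_{a,1}(V_a))\le\delta_{a,i}(V_a),
\]
so \eqref{ga2} applies. Lemma \ref{lem_sg} gives (d).
\end{proof}

\section{Conclusion}\label{sec_con}
For networks of power-integrator chains with triangular uncertainty and output couplings, conditions (C1) and (C2) characterize the gains for which continuous feedback can stabilize against all admissible uncertainties. Whenever local asymptotic stabilization is possible for this class, so is decentralized global fixed-time stabilization. Under Assumption \ref{ass_of}, output measurements suffice. Our proof that (C2) is necessary uses dynamic blocks, and we have not decided whether static uncertainty alone forces it. We also do not claim that the settling-time bound is optimal when there are several blocks.

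\section{Appendix}
\begin{lemma}\label{lem_gap}
Let $\rho\in\ki$ be $\cc^1$ on $(0,\infty)$, with $0<\omega\le s\rho'(s)/\rho(s)\le1/2$. Extend $\rho$ to an odd function, and let $\lambda=\rho^{-1}$. For $y,\xi^*\in\re$, put $\xi=\lambda(y)$, $e=\xi-\xi^*$, and
\[
B(y,\xi^*)=\int_0^y\lambda(r)\,dr+\int_0^{\xi^*}\rho(r)\,dr-y\xi^*=\int_{\xi^*}^{\xi}(r-\xi^*)\rho'(r)\,dr.
\]
Define $S(y,\xi^*)\ge0$ by $S\rho(S)=B$. Then:
\begin{enumerate}
\item The functions $\lambda$ and $B$ are $\cc^1$, and $\dot B=e\dot y+(\rho(\xi^*)-y)\dot\xi^*$. Where $S>0$, it is $\cc^1$, and $\dot B\le-2\rho(S)h$ with $h\ge0$ implies $\dot S\le-h$.
\item If $|\xi|,|\xi^*|\le s$ with $s>0$, then
\[
\lambda'(y)\le\frac{s}{\omega\rho(s)},\qquad|\rho(\xi)-\rho(\xi^*)|\ge\frac{\omega\rho(s)}{s}|e|,\qquad B\ge\frac{\omega\rho(s)}{2s}e^2.
\]
\item $S/2\le|e|\le\max\{|\xi^*|/2,\ 6S/\omega\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
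The ratio $\rho(s)/s$ is decreasing, and it tends to infinity as $s\to0$. Hence $\rho'(r)\ge\omega\rho(s)/s$ for $0<|r|\le s$. This shows that $\lambda$ is $\cc^1$ with $\lambda'(0)=0$, and it gives item 2. Item 1 follows from the first formula for $B$ and from $0<(s\rho(s))'\le2\rho(s)$.

Since $\rho(s)/s$ decreases, $\rho$ is subadditive on $[0,\infty)$, so $|\rho(\xi)-\rho(\xi^*)|\le2\rho(|e|)$. Thus $B\le2|e|\rho(2|e|)$, that is, $S\le2|e|$. If $|e|>|\xi^*|/2$, item 2 with $s=3|e|$ gives $B\ge(\omega|e|/6)\rho(\omega|e|/6)$, that is, $|e|\le6S/\omega$.
\end{proof}

The next proof starts from the usual maximum over simple paths; see \cite{kj}.

\begin{lemma}\label{lem_path}
If (C2) holds, there are $\sigma_a\in\ki$ such that $\Gamma_{ab}\circ\sigma_b=o(\sigma_a)$ for all $a\ne b$.
\end{lemma}
\begin{proof}
For $C\ge1$, let $\sigma_a^C(s)$ be the maximum of $(C\Gamma_{a_1a_2})\circ\dots\circ(C\Gamma_{a_{l-1}a_l})(s)$ over all sequences of distinct indices with $a_1=a$. The sequence with $l=1$ contributes $s$. This function is continuous and nondecreasing in $C$ and $s$.

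By (C2), we can choose $1>s_1>s_2>\dots\to0$ with the following property. For $C\le m+1$ and $s\le s_m$, all $\sigma_a^C(s)$ are at most $1/m$, and all compositions in (C2) are at most the identity on $[0,\max_a\sigma_a^C(s)]$. For such $C$ and $s$,
\[
C\,\Gamma_{ab}(\sigma_b^C(s))\le\sigma_a^C(s).
\]
To see this, place $a$ in front of a maximizing sequence for $b$, and delete the resulting cycle if $a$ occurs twice.

Let $C(s)$ be continuous and nonincreasing on $(0,s_1]$, with $C(s_m)=m$. Set
\[
\sigma_a(s)=\frac{1+s}{2}\sup_{0<s'\le s}\sigma_a^{C(s')}(s'),\qquad0<s\le s_1.
\]
This function is continuous, strictly increasing and $o(1)$, so it extends to a $\ki$ function. Finally, $\Gamma_{ab}(\sigma_b(s))\le2\sigma_a(s)/C(s)$, and $C(s)\to\infty$ as $s\to0$.
\end{proof}

\begin{lemma}\label{lem_chain}
Let $j\le i<n$. There are $M\ge1$ and $c\in(0,1)$, depending only on the chain \eqref{chain}, with the following properties. Consider a solution on an interval $I$ of length $2$, with $|u|\le1$, $|w_i|\le1$, and $w_l=0$ for $l\ne i$.
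\begin{enumerate}
\item Either $|x_l|\le M$ on $I$ for all $l>j$, or $|x_j|\ge2$ on a subinterval of length $c$.
\item If $w_i=1$ on the first half of $I$ and $w_i=-1$ on the second, then $|x_j|\ge c$ on a subinterval of length $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
We repeatedly use one observation. If $\dot x_l$ has constant sign and $|\dot x_l|\ge A$ on an interval of length $h$, then $|x_l|\ge Ah/4$ on its first or last quarter.

For a large $M_0$, let $M_{n+1}=1$ and $M_l=M_0+2(M_{l+1}^{p_l}+1)$ for $1\le l\le n$. Put $M=\max_lM_l$. Suppose that $\max_I|x_l|>M_l$ for some $l$ with $j<l\le n$, and take the largest such $l$. Then $|\dot x_l|\le M_{l+1}^{p_l}+1$, so $|x_l|\ge M_0$ on all of $I$. Apply the observation to $x_{l-1},\dots,x_j$ in turn, using $|w_i|\le1$. This gives a lower bound for $|x_j|$ on an interval of length at least $2\cdot4^{-n}$, and the bound tends to infinity with $M_0$. Item 1 follows.

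For item 2, we may assume the first alternative of item 1. Since $i+1\le n$, the function $\sg{x_{i+1}}^{p_i}$ then has a modulus of continuity that depends only on the chain. So there is a fixed $h\in(0,1]$ such that, within distance $h$ of the midpoint of $I$, it differs from its midpoint value by at most $1/2$. If that value is nonnegative, then $\dot x_i\ge1/2$ on the interval of length $h$ before the midpoint. Otherwise $\dot x_i\le-1/2$ on the interval of length $h$ after it. Apply the observation to $x_i,\dots,x_j$, and decrease $c$ if necessary.
\end{proof}

The observer below has the recursive structure of those in \cite{apa,moreno}, with their power functions replaced by scales that contain the factor $\epsilon$.

\begin{lemma}\label{lem_obs}
Let $T>0$, and let $\phi_i\in\ki$ satisfy $\phi_i(y)=o(y^{(n-i)/n})$ for $1\le i\le n$. There are continuous $L_i$ with $L_i(0)=0$, a max-function $\tilde V(\tilde x)$, a rate $\Psi\in\ckf$ with $T(\Psi)=T$, and $\vartheta,\phi_i^+\in\ki$ with $\phi_i\le\phi_i^+$ and $\phi_i^+(y)=o(y^{(n-i)/n})$, such that for all $y>0$:
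\begin{enumerate}
\item If $\tilde V\le\vartheta(y)$, then $|L_i(\tilde x_1)|\le\phi_i^+(y)$ and $|\tilde x_{i+1}|\le\phi_i^+(y)$ for all $i$.
\item If $\tilde V=\vartheta(y)$ and $|w_i|\le\phi_i(y)$ for all $i$, then $\dot{\tilde V}\le-\Psi(\tilde V)$ along \eqref{err}.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Let $\omega=1/(4n+2)$ and $R=\pi/(2\omega T)$, and take $\Psi$ from \eqref{psi}. By Lemma \ref{lem_slow}, choose $\epsilon$ with $\phi_i(s^{n\omega})=o(\epsilon(s)s^{\omega(n-i)})$ for all $i$. Put
\[
\rho_i(s)=\epsilon(s)\,s^{\omega(n+1-i)}(1+s^{2\omega})^{i-1},\qquad1\le i\le n+1,
\]
extended as odd functions. All $\rho_i$ are of class $\ki$ on $[0,\infty)$, with $s\rho_i'/\rho_i\le1/2$, and Lemma \ref{lem_gap} applies for $i\le n$. Since $\rho_{i+1}/\rho_i=s^{-\omega}+s^{\omega}$,
\begin{equation}\label{geo}
\rho_i\rho_{i+2}=\rho_{i+1}^2,\qquad\rho_i\Psi=Rs\rho_{i+1}.
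\end{equation}
For constants $K_i\ge1$ chosen below, let $G_i=K_i\cdots K_n$ and $G_{n+1}=1$. Put $\zeta_i=G_i\tilde x_i$ and $\xi_i=\lambda_i(\zeta_i)$ for $i\le n$, and $\xi_{n+1}=0$. Define $L_i(\tilde x_1)=\rho_{i+1}(\xi_1)/G_{i+1}$. Then \eqref{err} becomes
\begin{equation}\label{zeta}
\dot\zeta_i=K_i\big(\rho_{i+1}(\xi_{i+1})-\rho_{i+1}(\xi_1)\big)+G_iw_i.
\end{equation}
Starting from $h_n=1/n$, let $\eta_i=\omega h_i^2/2$ and $h_{i-1}=\eta_i/(4n)$. Define
\[
\tilde V=\max_{i\le n}\frac{S_i(\zeta_i,\xi_{i+1})}{\eta_i},\qquad\vartheta(y)=\max\Big\{y^{1/(n\omega)},\ \max_i\rho_{i+1}^{-1}\big(G_1\phi_i(y)\big)\Big\},\qquad\phi_i^+=\rho_{i+1}\circ\vartheta.
\]
By the choice of $\epsilon$, $\vartheta(y)=y^{1/(n\omega)}$ for small $y$. Hence $\phi_i^+(y)=o(y^{(n-i)/n})$. Also $G_1\phi_i\le\phi_i^+$.

\emph{Item 1.} Let $s=\vartheta(y)$ and $\tilde V\le s$. We show by downward induction that $|\xi_i-\xi_{i+1}|\le h_is$. The inequalities for larger indices give $|\xi_{i+1}|\le(n-i)s/n$. If the $i$th inequality failed, $B_i$ would exceed its value at a point where $|\xi_i-\xi_{i+1}|=h_is$ and $|\xi_i|\le s$. By Lemma \ref{lem_gap}, that value is at least $\eta_is\rho_i(s)$. This would give $S_i>\eta_is$, a contradiction. It follows that $|\xi_i|\le s$ for all $i$. So $\tilde V$ is a max-function, and item 1 holds.

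\emph{Item 2.} Suppose in addition that $S_i=\eta_is$. By Lemma \ref{lem_gap}, $|\xi_i-\xi_{i+1}|\ge\eta_is/2$, while
\[
|\xi_1-\xi_i|\le\sum_{l<i}h_ls\le\eta_is/4.
\]
Thus $\xi_1-\xi_{i+1}$ has the sign of $\xi_i-\xi_{i+1}$ and modulus at least $\eta_is/4$. Consequently,
\[
|\rho_{i+1}(\xi_1)-\rho_{i+1}(\xi_{i+1})|\ge\omega\eta_i\rho_{i+1}(s)/4.
\]
For $i<n$ this is item 2 of Lemma \ref{lem_gap}. For $i=n$ it holds because $\xi_{n+1}=0$ and $\rho_{n+1}(s)/s$ is decreasing.

We have $G_l|w_l|\le\rho_{l+1}(s)$ for all $l$. For $i<n$, \eqref{zeta} and Lemma \ref{lem_gap} therefore give
\[
|\dot\xi_{i+1}|\le\frac{s}{\omega\rho_{i+1}(s)}(2K_{i+1}+1)\rho_{i+2}(s).
\]
Insert these bounds in $\dot B_i=(\xi_i-\xi_{i+1})\dot\zeta_i+(\rho_i(\xi_{i+1})-\zeta_i)\dot\xi_{i+1}$ and use \eqref{geo}:
\[
\dot B_i\le\Big(-\frac{\omega\eta_i^2}{8}K_i+1+\frac2\omega(2K_{i+1}+1)\Big)s\rho_{i+1}(s),
\]
where the last term in parentheses is absent for $i=n$. The $\eta_i$ do not depend on the $K_l$. We can therefore choose $K_n,K_{n-1},\dots,K_1$, in this order, so that each expression in parentheses is at most $-2R$. Then $\dot B_i\le-2\rho_i(s)\Psi(s)$ by \eqref{geo}. Since $S_i\le s$ and $\eta_i\le1$, Lemma \ref{lem_gap} gives $\dot S_i/\eta_i\le-\Psi(s)$, which proves item 2.
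\end{proof}
\end{document}
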